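# Troubleshooting Cost Clusters with Local Clues

Claude

*Autonomous unpublished manuscript*

## Abstract

A technician who removes a cover gains access to the parts behind it, and also gets to see them. We add this effect to the tree cluster model of Ottosen and Jensen, which has a single fault, independent actions and inside information. Opening a cluster now reveals a noisy clue. The clues are independent given the fault, and they are *local*: a clue may depend arbitrarily on which fault inside its cluster is present, but all faults outside give it the same positive distribution. We show that a bottom-up P-over-C rule is optimal among all adaptive strategies, provided that costs are weighted by false-alarm probabilities. The rule takes near-linear time when the depth and the number of clue values are bounded. For unbounded depth, even finding an optimal first step is #P-hard. Our main result is a randomized strategy that is nevertheless within a factor $1+\epsilon$ of optimal at every depth. Its computing time per cluster or action is linear in the model size, up to a factor depending only on $\epsilon$ and a squared logarithm of the cost range.

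## 1 INTRODUCTION

A troubleshooting strategy tells us what to try next on a faulty device, and it is judged by the expected cost of getting the device to work. With a single fault, independent actions and fixed costs, it is optimal to sort the actions by probability over cost (Kadane and Simon, 1977). Langseth and Jensen (2001) placed the actions in *cost clusters*, which must be opened at a price. Ottosen and Jensen (2010) solved the problem for a tree of clusters with *inside information*, meaning that the device can be tested while it is apart. Their bottom-up P-over-C algorithm is the troubleshooting counterpart of the scheduling rule of Horn (1972).

In these models, opening a cluster teaches us nothing. In practice we may notice a scorch mark, a smell or a leak. We ask whether the tree model can still be solved when each cluster shows such a clue as it is opened. There are three obstacles:

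(a) since there is only one fault, a clue changes the probabilities in all clusters;

(b) a cluster may be worth opening mainly for its clue; and

(c) the number of clue combinations above a cluster is exponential in its depth.

Some restriction on the clues is needed. An ordinary question can be modelled as a cluster holding a clue and a useless action. Troubleshooting with questions is NP-hard (Vomlelová, 2003), even to approximate within a logarithmic factor (Lín, 2014). Our restriction is that a clue cannot distinguish between two faults that both lie outside its cluster.

Index rules are known for several search problems without nested clusters. Kelly (1979) connected single-target search to the Gittins index, Heckerman et al. (1995) allow exact inspection of single components, and Kress et al. (2008) allow false alarms that must be verified. Trees with noisy hints have been studied for adversarially placed targets (Boczkowski et al., 2016; Alpern and Lidbetter, 2023). The closest general theory is that of branching bandits (Meilijson and Weiss, 1977; Weiss, 1988). It requires independent branches and computes its indices over an explicit list of states, so it meets obstacles (a) and (c).

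We first remove (a) by a change of measure. This turns the problem into a branching bandit and gives an exactly optimal rule (Theorem 1). We then show that (c) makes exact optimization #P-hard (Theorem 2). The main contribution is an approximation scheme for arbitrary local clues at arbitrary depth (Theorem 3). It rests on Lemma 4, which shows that a constant *additive* error in a certain stopping problem causes only a comparable *relative* error in the expected cost, however deep the tree is. For clues that only indicate "inside" or "outside", the scheme can be made deterministic and fully polynomial (Theorem 4).

## 2 PRELIMINARIES

The clusters form a tree whose root is open from the start. We regard each action as a leaf attached to its cluster, and every cluster has at least one action below it. A *node* is an action or a non-root cluster. To *execute* a node is to perform the action or open the cluster, which is possible once its parent is open. Node $v$ has a cost $C_v>0$, which for a cluster covers both opening and closing.

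The faults have prior probabilities $P(f)$. We write $\mathcal F(v)$ for the set of faults addressed by actions at or below $v$. The following assumptions hold throughout.

**1** (Single fault). *Exactly one fault is present, and troubleshooting creates no others.*

**2** (Independent actions). *Each fault is addressed by at most one action, and an action that has failed would fail again.*

**3** (Inside information). *After each action we learn whether it worked, for free and without closing any cluster.*

**4** (Clues). *Opening a cluster $\mathcal K$ reveals a finite-valued clue $Y_{\mathcal K}$. Given the fault, the clues and the action outcomes are independent.*

**5** (Locality). *Each non-root cluster $\mathcal K$ has a strictly positive* background distribution *$Q_{\mathcal K}$ such that $P(Y_{\mathcal K}=y\mid f)=Q_{\mathcal K}(y)$ for all $f\notin\mathcal F(\mathcal K)$.*

For $f\in\mathcal F(\mathcal K)$, the probabilities $P(Y_{\mathcal K}=y\mid f)$ form an arbitrary table.

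Let $n$ be the number of nodes. The *size* $s$ counts nodes, faults and table entries. The *depth* $d$ is the largest number of non-root clusters above an action, and $r\ge2$ bounds the number of values of a clue. Let $C_{\rm tot}$ and $C_{\min}$ be the sum and the minimum of the node costs, and put $\rho=C_{\rm tot}/C_{\min}\ge n$. Running times count arithmetic operations and random draws.

**Definition 1.** *A* strategy *chooses the next node from the observations made so far, until the device is repaired or all nodes have been executed. Its* expected cost of repair *(ECR) is the expected total cost of the executed nodes. The least possible ECR is denoted* OPT.

We may assume that every fault has an action that repairs it with certainty. Indeed, in the event that no action would succeed, every strategy pays $C_{\rm tot}$. Conditioning on the opposite event multiplies each $P(f)$ by the success probability of its action, renormalizes, and leaves the clue tables unchanged. Optimality and approximation ratios carry over from the conditioned model to the original one.

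**Definition 2.** *A* step *$x$ consists of a node $v$ and a clue value $y_{\mathcal K}$ for each non-root cluster $\mathcal K$ strictly above $v$. Its cost is $C(x)=C_v$. Its* background probability *and* weight *are*

$$Q(x)=\prod_{\mathcal K}Q_{\mathcal K}(y_{\mathcal K}),\qquad W(x)=\sum_{f\in\mathcal F(v)}P(f)\prod_{\mathcal K}\frac{P(y_{\mathcal K}\mid f)}{Q_{\mathcal K}(y_{\mathcal K})},$$

*where the products run over those clusters.*

Suppose that step $x$ opens $\mathcal K$ and the clue is $y$. This *releases* one step $x'$ for each child of $\mathcal K$, and we put $q(x')=Q_{\mathcal K}(y)$. The steps that $x$ can release, over all $y$, are its *successors*. A sum $\sum_{x'}$ always runs over the successors of $x$, and it is empty if $x$ is an action. Summing over $y$ gives

$$W(x)=\sum_{x'}q(x')W(x')\qquad\text{if $x$ opens a cluster.}\tag{1}$$

The children of the root are released at the start, and they form the set $A_0$. Steps released together are *siblings*. A step is *available* if it has been released but not executed. For a set $A$ of steps, $W(A)$ is its total weight.

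## 3 THE P-OVER-C ALGORITHM WITH CLUES

Without clues, the efficiency of a cluster is the best ratio of probability to cost that can be obtained by opening it and working inside. With clues, the work may depend on what we see. We count its true probability of repair, but we average its cost *as if the fault were elsewhere*. It is convenient to define the best such ratio through a price $\lambda\ge0$ per unit of cost.

**Definition 3.** *Let $V_x(\lambda)=\max\{0,G_x(\lambda)\}$, where*

$$G_x(\lambda)=\begin{cases}W(x)-\lambda C(x)&\text{if $x$ is an action,}\\ \sum_{x'}q(x')V_{x'}(\lambda)-\lambda C(x)&\text{if $x$ opens a cluster.}\end{cases}$$

*The* efficiency *$\mathrm{ef}(x)$ is the zero of $G_x$.*

By induction and (1), $G_x$ is convex, piecewise linear and strictly decreasing, with $G_x(0)=W(x)$. Hence the zero exists and is unique. Algorithm 1 finds it by applying the absorption procedure of Ottosen and Jensen to the tree of steps. A *block* is a pair $(p,c)$, and its ratio is $p/c$.

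**Algorithm 1** P-over-C with clues

```
for each step x, successors first, do
    Let H(x) be the merge of the heaps of the successors of x
    Let c = Q(x)·C(x)
    Let p = Q(x)·W(x) if x is an action, and p = 0 otherwise
    while H(x) contains a block of ratio greater than p/c do
        Remove a block of greatest ratio and add it to (p, c)
    Record p/c as the efficiency of x, and insert (p, c) in H(x)
repeat
    Execute an available step of greatest efficiency
until the device is repaired
```

**Lemma 1.** *The number recorded for $x$ is $\mathrm{ef}(x)$.*

There are $m\le nr^d$ steps, and their weights can be computed in $O(sr^d)$ time. Each step creates one block, and each block is removed at most once. With mergeable heaps the total time is $O(sr^d+m\lg m)$. For bounded $d$ and $r$ this is $O(s+n\lg n)$.

**Example 1.** The root holds an action $\beta$ with probability 0.4 and cost 4. A cluster $\mathcal K$ of cost 1 holds an action $\alpha$ with probability 0.6 and cost 10. A lamp in $\mathcal K$ is on with probability 0.9 if the fault is inside, and with probability 0.1 otherwise.

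| step | $p$ | $c$ | ef |
|---|---|---|---|
| $\alpha$, lamp on | 0.54 | 1 | 0.54 |
| $\alpha$, lamp off | 0.06 | 9 | 0.0067 |
| $\mathcal K$ | 0.54 | 2 | 0.27 |
| $\beta$ | 0.40 | 4 | 0.10 |

Algorithm 1 opens $\mathcal K$, and then tries $\alpha$ before $\beta$ exactly when the lamp is on. Its ECR is

$$1+0.58\cdot10+0.04\cdot4+0.42\cdot4+0.06\cdot10=9.24 .$$

If we ignore the lamp, $\mathcal K$ has efficiency $0.6/11$. We then start with $\beta$ and get an ECR of 10.6.

**Example 2.** Rerunning the clue-free algorithm after each observation can be worse than optimal by an arbitrary factor. Take a root action with probability $1/k$ and cost $k^3$. Let $k^2$ clusters of cost 1 share the remaining probability equally, each holding one action of cost $k^2$. Each cluster has a lamp that is on with probability 1 if the fault is inside, and $k^{-2}$ otherwise. The clue-free algorithm starts with the root action and pays at least $k^3$. Opening the clusters in turn, acting on every lit lamp and leaving the root action to the end has an ECR of at most $4k^2$.

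## 4 CORRECTNESS OF THE ALGORITHM

*Proof of Lemma 1.* We show at the same time that, once $x$ has been processed,

$$Q(x)V_x(\lambda)=\sum_{(p',c')\in H(x)}\max\{0,p'-\lambda c'\}.$$

This is clear for actions. For a cluster, let $(p,c)$ be the final block and put $\gamma=p/c$. The absorbed blocks have ratio at least $\gamma$, and the others have ratio at most $\gamma$. By induction, the right-hand side therefore equals $Q(x)G_x(\lambda)$ for $\lambda\le\gamma$. It vanishes for $\lambda\ge\gamma$. Thus $G_x(\gamma)=0$, and both claims follow. □

In the *background run* of a strategy, the clues are drawn independently from their background distributions and all actions fail. (The strategy is extended arbitrarily to histories that are impossible in the real model.) We write $E_Q$ for expectation in this run. Every node is executed, so the set of steps that occur depends on the clues alone.

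**Lemma 2.** *Let $x_t$ be the $t$-th step of the background run, and let $A_t$ be the set of available steps from which it was chosen. Then*

$$\mathrm{ECR}=E_Q\sum_{t=1}^nC(x_t)\,W(A_t).$$

*Proof.* By conditioning on any random choices, we may assume that the strategy is deterministic. Consider a history of $t-1$ steps without a repair. The faults not yet addressed are partitioned by the nodes of $A_t$. If $f$ belongs to such a node, the opened clusters containing $f$ are exactly the clusters above that node. By Assumption 5, every other opened cluster contributes its background probability to the likelihood of $f$. Summing over $f$, the real probability of the history equals its background probability times $W(A_t)$. Now multiply by $C(x_t)$ and sum over histories and over $t$. □

In the background run, different subtrees evolve independently, and each available step incurs a holding cost at rate $W$. This is a branching bandit, so the optimality of an index rule could now be taken from the theory cited above. We give a direct proof because Section 5 needs a formula for OPT. Similar pairwise formulas are known for independent stochastic jobs (Megow and Vredeveld, 2014).

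Let $T_x$ and $\tilde T_x$ be the right derivatives of $-V_x$ and $-G_x$. Then

$$\tilde T_x=C(x)+\sum_{x'}q(x')T_{x'},\qquad T_x(\lambda)=\begin{cases}\tilde T_x(\lambda)&\lambda<\mathrm{ef}(x),\\0&\lambda\ge\mathrm{ef}(x).\end{cases}\tag{2}$$

By induction, $T_x$ is at most the total cost of the nodes at or below $x$. In particular $0\le T_x\le C_{\rm tot}$. We also have

$$\int_0^\lambda T_x=W(x)-V_x(\lambda),\qquad\int_0^\infty T_x=W(x).\tag{3}$$

Write $\langle g,h\rangle=\int_0^\infty gh$, and let $R(x)$ be the random set released by $x$ in the background run. Define recursively

$$J(x)=C(x)W(x)+E_QJ(R(x)),\qquad J(A)=\sum_{x\in A}J(x)+\sum_{\{x,z\}\subseteq A}\langle T_x,T_z\rangle,$$

where the last sum is over unordered pairs of distinct steps.

**Lemma 3.** *Let $A$ be the set of available steps, let $x\in A$, and put $A'=A\setminus\{x\}$. Then*

$$C(x)W(A)+E_QJ(A'\cup R(x))\ge J(A),$$

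*with equality if and only if $x$ has the greatest efficiency in $A$.*

*Proof.* Expanding $J$, the left-hand side minus the right-hand side is

$$\sum_{z\in A'}\Big[C(x)W(z)+\sum_{x'}q(x')\langle T_{x'},T_z\rangle-\langle T_x,T_z\rangle\Big].$$

By (2) and (3), this equals $\sum_{z\in A'}\langle\tilde T_x-T_x,\,T_z\rangle$. Both functions in each term are nonnegative. The first is positive exactly for $\lambda\ge\mathrm{ef}(x)$, and the second exactly for $\lambda<\mathrm{ef}(z)$. □

**Theorem 1.** *Under Assumptions 1–5, a strategy is optimal if and only if, with probability one, it always executes an available step of greatest efficiency. In particular, Algorithm 1 is optimal. Moreover,*

$$\mathrm{OPT}=B+E_Q\sum_{\text{siblings }\{x,z\}}\langle T_x,T_z\rangle,\qquad B=E_Q\sum_xC(x)W(x),\tag{4}$$

*where the sums run over the steps that occur in the background run.*

*Proof.* Sum Lemma 3 along the background run. By Lemma 2, $\mathrm{ECR}\ge J(A_0)$, with equality exactly when the run never passes over a more efficient step. Such a step has positive weight. By the proof of Lemma 2, passing over it therefore has positive probability in the background run if and only if it does in the real model. Unfolding $J(A_0)$ gives (4). □

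## 5 DEEP CLUSTER TREES

The running time of Algorithm 1 is exponential in the depth. We first show that no exact method is likely to be polynomial. We use the following result of Bhattacharyya et al. (2023): given two product distributions $P,Q$ on $\{0,1\}^k$ with rational marginals, it is #P-hard to compute their total variation distance $\Delta=\sum_y\max\{0,P(y)-Q(y)\}$.

**Theorem 2.** *Finding the first step of an optimal strategy is #P-hard under Turing reductions, even with two faults, two actions and a chain of clusters with binary local clues.*

*Proof.* Let $D$ be the product of the denominators of all the marginals, so that $\Delta$ is a multiple of $1/D$. Put $\eta=1/(8kD)$. Move each marginal of $Q$ by at most $\eta$ so that it lies strictly between 0 and 1. The new distance $\Delta'$ satisfies $|\Delta'-\Delta|\le1/(8D)$.

Take $k$ nested clusters. The outermost costs $c=(j+\frac12)/D$ for an integer $j\ge0$, and the others cost $\eta$. The root and the innermost cluster each hold an action of cost 1 and probability $\frac12$. The vector of clues has distribution $P$ under the inner fault and the modified $Q$ under the root fault.

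The root action has efficiency $\frac12$. For the step $x$ that opens the outermost cluster, Definition 3 gives

$$\Delta'-c-k\eta\le2G_x(\tfrac12)\le\Delta'-c .$$

The upper bound is obtained by dropping the costs $\eta$, and the lower bound by replacing $V$ with $G$ at the inner clusters. Since $|\Delta-c|\ge1/(2D)$, we have $\mathrm{ef}(x)>\frac12$ if $\Delta>c$, and $\mathrm{ef}(x)<\frac12$ if $\Delta<c$. By Theorem 1, an optimal first step tells us which case holds. Binary search on $j$ then determines $\Delta$. □

We therefore replace the efficiencies by numbers that are easier to find.

**Definition 4.** *Let $0<\delta<1$. A* $\delta$-key *for $x$ is a number $\kappa(x)$ such that*

$$0\le\kappa(x)\le\mathrm{ef}(x)\qquad\text{and}\qquad V_x(\kappa(x))\le\delta W(x).$$

Index rules in queueing are known to tolerate small relative errors in the index (Scully, 2022). A $\delta$-key, however, may be smaller than the efficiency by an arbitrarily large factor. This freedom lets us ignore rare clue combinations and find keys by sampling.

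**Algorithm 2** Sampled P-over-C

```
function KEY(x, δ)
    if W(x) = 0 then return 0
    Let lo = 0 and hi = W(x)/C(x)
    while hi − lo > δ·W(x)/(4·Ctot) do
        Let λ = (lo + hi)/2
        Estimate V_x(λ)/W(x) to within δ/4   (Lemma 5)
        if the estimate exceeds δ/2 then lo = λ else hi = λ
    return lo

repeat
    Compute KEY(x, δ) for each newly released step x
    Execute an available step of greatest key
until the device is repaired
```

Ties are broken by a fixed numbering of the nodes. We first show that the errors in the keys do not accumulate along the tree.

**Lemma 4.** *Fix a $\delta$-key for every step. The strategy that always executes an available step of greatest key has $\mathrm{ECR}\le\mathrm{OPT}/(1-\delta)$.*

*Proof.* A key is zero exactly when the weight is zero. By lowering the positive keys slightly, we can make them different for steps of different nodes without changing the strategy. This increases $\delta$ by an arbitrarily small amount, so we may assume that they are different.

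For $\lambda\ge\kappa(x)$, put $S_x(\lambda)=0$ and $U_x(\lambda)=W(x)$. For $\lambda<\kappa(x)$, put

$$S_x(\lambda)=C(x)+\sum_{x'}q(x')S_{x'}(\lambda),\qquad U_x(\lambda)=\sum_{x'}q(x')U_{x'}(\lambda).$$

Suppose that we work on $x$ and its descendants in the background run, executing only steps whose key exceeds $\lambda$. Then $S_x(\lambda)$ is the expected cost, and $U_x(\lambda)$ is the expected weight left available. Since $\kappa\le\mathrm{ef}$, induction with (2) gives $S_x\le T_x$.

We claim that

$$(1-\delta)U_x(\lambda)+\lambda S_x(\lambda)\le W(x)-V_x(\lambda).\tag{5}$$

If $\lambda\ge\kappa(x)$, this says that $V_x(\lambda)\le\delta W(x)$, which follows from Definition 4. If $\lambda<\kappa(x)$, then $V_x(\lambda)=G_x(\lambda)$. For an action, both sides are then $\lambda C(x)$. For a cluster, induction and (1) bound the left-hand side by

$$\lambda C(x)+\sum_{x'}q(x')\big(W(x')-V_{x'}(\lambda)\big)=W(x)-G_x(\lambda).$$

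This proves (5).

Next we compute the ECR. By Lemma 2, it equals $B$ plus the expected sum of $C(x^*)W(z^*)$ over all pairs in which $z^*\ne x^*$ is available when $x^*$ is executed. Each such pair descends from a unique ordered pair $(x,z)$ of siblings, where a step counts as its own descendant.

Condition on the release of $x$ and $z$. For a descendant $x^*$ of $x$, let $b=b(x^*)$ be the least key on the path from $x$ to $x^*$, and suppose that $b>0$. From the release of $x$ until the execution of $x^*$, some step of this path is available, so no step with key below $b$ is executed. When the step with key $b$ is executed, no step with a greater key is available. Hence the descendants of $z$ executed before $x^*$ are exactly those whose whole path from $z$ has keys above $b$.

The clues in the two subtrees are independent in the background run. So the expected available weight among the descendants of $z$, when $x^*$ is executed, is $U_z(b)$. This also holds for $b=0$. In that case $x^*$ has weight zero by (1), so it is executed only when all available weights vanish, and $U_z(0)=0$.

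Let $\mu_x$ be the measure that places mass $C(x^*)Q(x^*)/Q(x)$ at $b(x^*)$ for each descendant $x^*$ of $x$. Then $\mu_x((\lambda,\infty))=S_x(\lambda)$, and we have shown that

$$\mathrm{ECR}=B+E_Q\sum_{\text{siblings }\{x,z\}}\Big(\int U_z\,d\mu_x+\int U_x\,d\mu_z\Big).\tag{6}$$

By (5), (3) and a change in the order of integration,

$$(1-\delta)\int U_z\,d\mu_x\le\langle S_x,T_z\rangle-\iint_{\lambda<\lambda'}\lambda\;d\mu_x(\lambda)\,d\mu_z(\lambda').$$

Add the same inequality with $x$ and $z$ exchanged. The two measures have no common positive atom, so the double integrals sum to

$$\iint\min\{\lambda,\lambda'\}\,d\mu_x(\lambda)\,d\mu_z(\lambda')=\langle S_x,S_z\rangle .$$

Thus $1-\delta$ times the term for $\{x,z\}$ in (6) is at most

$$\langle S_x,T_z\rangle+\langle T_x,S_z\rangle-\langle S_x,S_z\rangle=\langle T_x,T_z\rangle-\langle T_x-S_x,\,T_z-S_z\rangle\le\langle T_x,T_z\rangle .$$

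Comparing (6) with (4) completes the proof. □

It remains to estimate $V_x(\lambda)/W(x)$. We follow only the path that leads to the fault, as in the size-biasing method for branching processes (Lyons et al., 1995). This turns the tree into an optimal stopping problem. Goldberg and Chen (2018) give general sampling schemes for such problems. In our case a direct argument suffices: we shorten the horizon to a constant and apply sparse sampling (Kearns et al., 2002).

**Lemma 5.** *Let $W(x)>0$, $\lambda\ge0$ and $0<h,\eta\le\frac14$. With probability at least $1-\eta$, we can estimate $V_x(\lambda)/W(x)$ to within $9h$ in time $2^{O(h^{-1}\lg^2(1/h))}\,s\lg(1/\eta)$.*

*Proof.* Define a Markov chain on the steps of positive weight. From an action it moves to a final state *done*. From a cluster step $x$ it moves to $x'$ with probability $q(x')W(x')/W(x)$. These probabilities sum to one by (1).

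To simulate a move, we draw a fault in proportion to its term in $W(x)$, draw the clue given that fault, and go to the child containing the fault. We then update the terms. Each table is used at most once along a path, so a path takes $O(s)$ time.

Call $a(x)=\lambda C(x)/W(x)$ the *fee* of $x$, and put $u(x)=V_x(\lambda)/W(x)$. Definition 3 becomes

$$u(x)=\max\{0,\;E\,u(x')-a(x)\},\qquad u(\textit{done})=1,\tag{7}$$

where $x'$ is the next state. So $u$ is the value of a game in which a player, on seeing each step, either quits or pays its fee, and wins 1 on reaching *done*. The optimal player quits when $u=0$. From any step, this player pays at most 1 in expectation, because $u\ge0$.

Cut the path into *legs*. A leg consists of a first step and the longest run of following steps whose fees total at most $h$. Let $u_k$ be the value of the game when the player may quit only at the start of a leg and may play at most $k$ legs. Thus $u_j(\textit{done})=1$ for all $j$, $u_0(x)=0$ for every step $x$, and

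$$u_j(x)=\max\big\{0,\;E\big[u_{j-1}(\text{state after the leg})-\text{fees of the leg}\big]\big\}.\tag{8}$$

Clearly $u_k\le u$. Conversely, a restricted player can imitate the optimal one, finishing the current leg if the latter quits in the middle of it. This costs at most $h$ extra. It forfeits the prize only if the optimal player pays for the first step of leg $k+1$.

The later steps of a leg and the first step of the next leg together cost more than $h$. By Markov's inequality, an optimal player who starts a leg goes on to start $\lceil2/h\rceil$ further legs with probability at most $\frac12$. We choose $k=\lceil2/h\rceil\lceil\lg(1/h)\rceil$ and apply this repeatedly. The prize is then forfeited with probability at most $h$, so $0\le u-u_k\le2h$.

We estimate $u_k$ by replacing each expectation in (8), recursively, with the mean of $M=\lceil k/h\rceil^2$ independent samples. All estimates lie in $[0,1]$. Given $x$, each sample lies in an interval of length $1+h$, so its variance is at most 1. If $e_j$ is the largest expected absolute error at level $j$, then $e_0=0$ and $e_j\le e_{j-1}+M^{-1/2}$. Hence $e_k\le h$.

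The estimate thus differs from $u(x)$ by at most $3h$ in expectation, and by at most $9h$ with probability at least $\frac23$. It uses $O(M^k)=2^{O(h^{-1}\lg^2(1/h))}$ legs. The median of $O(\lg(1/\eta))$ independent estimates has the required confidence. □

**Theorem 3.** *Let $0<\epsilon\le\frac12$. For every model satisfying Assumptions 1–5, Algorithm 2 with $\delta=\epsilon/4$ can be implemented so that*

$$\mathrm{ECR}\le(1+\epsilon)\,\mathrm{OPT},$$

*where the expectation includes the algorithm's random choices. It computes at most $n$ keys, each in time $2^{O(\epsilon^{-1}\lg^2(1/\epsilon))}\,s\lg^2(2\rho)$.*

*Proof.* Use Lemma 5 with $h=\delta/36$. If $W(x)>0$ and all estimates are accurate, the bisection maintains

$$V_x(lo)>0\qquad\text{and}\qquad V_x(hi)\le\tfrac34\delta W(x).$$

Since $T_x\le C_{\rm tot}$, it ends with $V_x(lo)\le\delta W(x)$. So $lo$ is a $\delta$-key.

The bisection has $O(\lg(\rho/\epsilon))$ iterations. With $O(\lg(\rho/\epsilon))$ repetitions in each median, a call fails to return a $\delta$-key with probability at most $\epsilon/(2\rho^2)$. This gives the stated time.

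For the analysis, imagine that keys are drawn independently for all steps in advance, and replace each invalid key by the exact efficiency. By Lemma 4, the corrected strategy has ECR at most $\mathrm{OPT}/(1-\delta)\le(1+\epsilon/2)\mathrm{OPT}$. The actual run differs from the corrected one only if it computes an invalid key. This has probability at most $n\epsilon/(2\rho^2)\le\epsilon/(2\rho)$. No run costs more than $C_{\rm tot}$, so the additional expected cost is at most $\epsilon C_{\min}/2\le\epsilon\,\mathrm{OPT}/2$. □

Call a clue an *alarm* if it has the same distribution $P_{\mathcal K}$ for all faults inside its cluster. The lamps in our examples are alarms, and so are the clues in Theorem 2. For alarms, no sampling is needed.

**Theorem 4.** *Suppose that Assumptions 1–5 hold, that all clues are alarms, and that $d\ge1$ and $0<\epsilon\le\frac12$. In deterministic time $O\big(s+nr(d/\epsilon)\lg(\rho d/\epsilon)\big)$ we can compute one number $\theta_v$ per node with the following property. The strategy that always executes the available node maximizing $\theta_v\cdot P(\text{fault in }\mathcal F(v)\mid\text{observations})$ has $\mathrm{ECR}\le(1+\epsilon)\mathrm{OPT}$.*

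*Proof.* Let $\pi_v$ be the prior probability of $\mathcal F(v)$. Nodes with $\pi_v=0$ get $\theta_v=0$ and are ignored. The chain of Lemma 5 moves from $\mathcal K$ to child $v$ with clue $y$ with probability $\pi_vP_{\mathcal K}(y)/\pi_{\mathcal K}$. The weight is then multiplied by this probability divided by $Q_{\mathcal K}(y)$. Neither number depends on earlier clues. By (7), there is therefore one function $g_v$ per node such that

$$V_x(\lambda)/W(x)=g_v(\lambda/W(x))$$

for all steps $x$ of $v$ with positive weight.

The function $g_v$ is convex and nonincreasing, with $g_v(0)=1$. It satisfies $g_v(\theta)\ge1-\theta C_{\rm tot}$, and it vanishes for $\theta\ge1/C_{\min}$. Put $\delta=\epsilon/2$ and $\eta=\delta/(4d)$. Convexity gives $g_v(\theta)-g_v((1+\eta)\theta)\le\eta$.

Take the grid consisting of 0 and the points $(1+\eta)^j\eta/C_{\rm tot}$ for $j=0,1,\dots$, up to the first that is at least $1/C_{\min}$. Rounding an argument down to the grid changes $g_v$ by at most $\eta$. Evaluating (7) bottom-up on the grid thus gives every $g_v$ to within $d\eta=\delta/4$, in the stated time.

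Let $\theta_v$ be the largest grid point whose computed value exceeds $\delta/2$. Then $g_v(\theta_v)>0$, and comparison with the next grid point gives $g_v(\theta_v)\le\frac34\delta+\eta\le\delta$. So $\theta_vW(x)$ is a $\delta$-key. By the proof of Lemma 2, the weights of the available steps are proportional to their posterior probabilities. Lemma 4 now applies, and $1/(1-\delta)\le1+\epsilon$. □

## 6 CONCLUSION

The P-over-C principle remains exactly optimal in a tree of cost clusters with noisy local clues. The efficiency of a cluster must count its true probability of repair, but the cost it would incur if the fault were elsewhere.

For shallow trees, all efficiencies can be computed off-line. For deep trees with alarms, one precomputed number per node gives a nearly optimal strategy. For deep trees with general local clues, the keys can be sampled on-line as the clusters are opened, with a number of samples that has no exponential dependence on the depth.

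Two questions remain open. We do not know whether the dependence on $1/\epsilon$ in Theorem 3 can be made polynomial. Also, our clues come with the opening of a cluster. A local question that can be bought or skipped independently of the opening is not covered by our results.
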